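\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Error terms and fluctuations for the power law in unbalanced allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place $m$ balls into $n$ bins, giving each ball to the fullest of $d\ge2$ random options. Redlich showed that for $m>n^{4d+13}$ the $i$th smallest load is within $O(m/n^{d+1})$ of $\mu_i=m(i^d-(i-1)^d)/n^d$, in expectation and with probability $1-O(n^{-d})$. We show that for all $m,n,d,i$ the expected load is within $n/(d-1)$ of $\mu_i$. For fixed $d$, this bound is asymptotically attained by the fullest bin, and the exact threshold for Redlich's conclusion has order $n^{2d+1}\log n$. For fixed $d$, $m\ge n$ and $i/n$ bounded away from $0$ and $1$, we also find the next term. With high probability the load is $\mu_i-\frac{\log\mu_i}{2(d-1)}+O(1)$ when $m\ll n^{5/3}$. It has Gaussian fluctuations about this value, of order $m^{3/4}n^{-5/4}$ when $n^{5/3}\ll m\ll n^3$ and of order $(m/n)^{1/2}$ when $m\gg n^3$, with explicit constants.
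\end{abstract}

\section{Introduction}

In a balanced allocation, each of $m$ balls inspects $d$ of the $n$ bins at random and joins the emptiest (\cite{azar,heavy}). The algorithm UNFAIR, studied in \cite{red14}, sends the ball to the fullest option instead. Its sorted loads resemble a power law. Put
\[
p_i=(i/n)^d-((i-1)/n)^d,\qquad \mu_i=mp_i .
\]
Theorem 1 of \cite{red26} states that the following hold for $m>n^{4d+13}$.
\begin{itemize}
\item[(R1)] The $i$th smallest load has expectation $\mu_i+O(m/n^{d+1})$.
\item[(R2)] With probability $1-O(n^{-d})$, every sorted load is within $O(m/n^{d+1})$ of its expectation.
\end{itemize}
The proof waits until the ranking of the bins has frozen, and the paper asks for a better threshold. We know of no later improvement.

Our first theorem has no threshold. It compares each sorted load with a binomial variable for all $m$, and replaces the error in (R1) by $n/(d-1)$, which does not grow with $m$. It follows that, for fixed $d$ and $m\ge n$, (R1) and (R2) hold together exactly when $m=\Omega(n^{2d+1}\log n)$.

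Our second theorem concerns fixed $d$ and ranks $\varepsilon n\le i\le(1-\varepsilon)n$. For these ranks the power law holds as soon as $m\gg n$, but the binomial distribution gives the wrong picture while $m\ll n^3$. The load is shifted down by a logarithm, and it fluctuates much less than a binomial variable. For $m\ll n^{5/3}$ it is determined up to an additive constant.

Several related models have been studied. \cite{bkk} obtained the leading power law from rate equations with $n=\infty$, in the language of multi-player games. For $d=2$, \cite{bk} found a logarithmic shift in the same equations by asymptotic and heuristic arguments. Ranking-based urns with a fixed number of bins are treated in \cite{ags}, and fluctuations of rank-based diffusions over bounded times in \cite{ks}.

The closest fluctuation results concern two exactly solvable systems. \cite{flack} use the Bethe ansatz on a Brownian analogue of the case $d=2$. They identify the time at which particles separate, which corresponds to $m\asymp n^3$, and compute the fluctuations after it. \cite{vp} studies a process whose rank probabilities are geometric. In an iterated limit he finds the fourth-root scaling and the constant $\sqrt\pi/4$ that also appear below. We use no exact solution, and we let $m$ and $n$ grow together.

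\section{Definitions}

\begin{definition}
Let $n,d\ge2$. The process $\mathrm{UNFAIR}(m,n,d)$ starts with $n$ empty bins. Each of $m$ balls in turn samples $d$ bins uniformly with replacement and joins a fullest one, with ties broken at random. We write $b_1(m)\le\dots\le b_n(m)$ for the sorted loads.
\end{definition}

As observed in \cite{red14}, the sorted loads obey a simple rule. Draw a rank $I$ with $\Pr(I=k)=p_k$, add one to $b_I$, and sort. The coordinate that actually increases has the largest rank $I'\ge I$ with $b_{I'}=b_I$.

Since $p_k=n^{-d}\int_{k-1}^k d\,x^{d-1}\,\mathrm dx$, we have
\begin{equation}\label{ratio}
\Big(1+\frac1k\Big)^{d-1}\le\frac{p_{k+1}}{p_k}\le\Big(1+\frac1{k-1}\Big)^{d-1},
\end{equation}
where the upper bound requires $k\ge2$. In particular,
\[
p_k\le q\,p_{k+1}\quad(1\le k<n),\qquad\text{where } q=\frac n{n+d-1}.
\]
Let $G$ be independent of the process, with $\Pr(G\ge k)=q^k$ for $k=0,1,\dots$. Then $\E G=n/(d-1)$.

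Logarithms are natural, $x_+=\max(x,0)$, and $A\ll B$ means $A/B\to0$ as $n\to\infty$. The positive constants $c,C$ may change from line to line. They and all implied constants may depend on $d$ and on fixed parameters such as $\varepsilon$ and $\delta$.

\section{Results}

The first theorem covers every rank and every number of balls.

\begin{theorem}\label{all}
Let $n,d\ge2$, $m\ge0$ and $1\le i\le n$, and let $\beta$ be binomial with parameters $m,p_i$. For every integer $j$,
\begin{gather}
\Pr(b_i(m)-G>j)\le\Pr(\beta>j)\le\Pr(b_i(m)+G>j),\label{sandwich}\\
\Pr(b_i(m)\ge j)\le i\Pr(\beta\ge j),\qquad
\Pr(b_i(m)\le j)\le(n-i+1)\Pr(\beta\le j).\label{tails}
\end{gather}
Consequently
\[
|\E b_i(m)-\mu_i|\le\frac n{d-1}.
\]
The constant is best possible: for fixed $d$ and $n\to\infty$,
\[
\liminf_{m\to\infty}\big(\E b_n(m)-\mu_n\big)=(1+o(1))\frac n{d-1}.
\]
\end{theorem}

\begin{corollary}\label{threshold}
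Fix $d\ge2$. For every $m$, with probability $1-O(n^{-d})$,
\[
b_i(m)=\mu_i+O\big(\sqrt{\mu_i\log n}+\log n\big)\quad\text{for all }i.
\]
Statement (R1) holds for $m\ge n^{d+2}$. For $m=m(n)\ge n$, statements (R1) and (R2) both hold if and only if $m=\Omega(n^{2d+1}\log n)$.
\end{corollary}

The second theorem describes the error for ranks away from the two ends.

\begin{theorem}\label{bulk}
Fix $d\ge2$ and $0<\varepsilon<1/2$. For $m\ge n$ and $\varepsilon n\le i\le(1-\varepsilon)n$, put
\[
\nu=\mu_i-\frac{\log\mu_i}{2(d-1)},\qquad
\sigma^2=\frac{\sqrt\pi\,(d-1)}4\cdot\frac{\mu_i^{3/2}}{i}.
\]
\begin{itemize}
\item[(a)] There is $C=C(d,\varepsilon)$ such that, for all $z\ge C$,
\[
\Pr(|b_i(m)-\nu|>z)\le C\min(\sigma^2,\mu_i)/z^2 .
\]
\item[(b)] If $n^{5/3}\ll m\ll n^3$, then $(b_i(m)-\nu)/\sigma$ converges in law to $N(0,1)$.
\item[(c)] If $m\gg n^3$, then $(b_i(m)-\nu)/\sqrt{\mu_i}$ converges in law to $N(0,1)$.
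\end{itemize}
\end{theorem}

Here $\sigma\asymp m^{3/4}n^{-5/4}$. Thus part (a) gives $\E b_i(m)=\nu+O(1)$ when $m=O(n^{5/3})$, and $|b_i(m)-\nu|\le C$ with probability $1-o(1)$ when $m\ll n^{5/3}$.

\subsection{Proof sketch}

For Theorem \ref{all}, we count the balls above height $j$ in the $i$ lightest bins and raise $q$ to this power. The expectation satisfies the binomial recursion with an inequality. This is a one-sided form of the microscopic Cole--Hopf transform of \cite{gartner}. For geometric rank probabilities, such observables have exact formulas (\cite{vp}).

For Theorem \ref{bulk}, let $X_j$ count the bins of load at most $j$, and put $t=m/n$. We first solve the rate equations for $X_j$ precisely enough to see the logarithm. The one-sided bounds in Lemmas \ref{profile} and \ref{shift} adapt the homogeneity argument of \cite{bc}.

The main step is to show that $X_j$ has mean square error $O(n/\sqrt t)$. An extra ball creates one discrepancy, known in particle systems as a second-class particle. Pushing the discrepancy up at any time strictly raises its final position. An antichain argument in the spirit of \cite{erdos} then shows that it is unlikely to end at any given level, so each ball has little influence on $X_j$. With this bound the dynamics can be linearized, and a martingale central limit theorem applies.

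\subsection{Proof of Theorem \ref{all} and Corollary \ref{threshold}}

\begin{proof}[Proof of Theorem \ref{all}]
Both $\Pr(\beta\le j)$ and $\Pr(\beta\ge j)$ solve the recursion
\begin{equation}\label{rec}
h_j(m+1)=(1-p_i)h_j(m)+p_ih_{j-1}(m),\qquad j\in\mathbb Z.
\end{equation}

\emph{The comparison \eqref{sandwich}.} Let $K_j=\sum_{k\le i}(b_k-j)_+$ and $s=K_{j-1}-K_j$. The ranks $k\le i$ with $b_k\ge j$ are $i-s+1,\dots,i$. The next ball raises $K_j$ by at most one, and only if $I$ is among these ranks. That has probability at most $p_i(1-q^s)/(1-q)$. So the conditional expectation of the next value of $q^{K_j}$ is at least
\[
q^{K_j}\big(1-p_i(1-q^s)\big)=(1-p_i)q^{K_j}+p_iq^{K_{j-1}}.
\]
Initially $q^{K_j}\ge\one_{j\ge0}$. Induction using \eqref{rec} gives
\[
\Pr(b_i-G\le j)=\E q^{(b_i-j)_+}\ge\E q^{K_j}\ge\Pr(\beta\le j).
\]

Now let $H_j=\sum_{k\ge i}(j-b_k)_+$ and $s=H_j-H_{j-1}$. The ranks $k\ge i$ with $b_k<j$ are $i,\dots,i+s-1$. The variable $H_j$ never increases, and it drops by one whenever $I$ is among these ranks. That has probability at least $p_i(q^{-s}-1)/(q^{-1}-1)$. So the conditional expectation of the next value of $q^{H_j}$ is at least $(1-p_i)q^{H_j}+p_iq^{H_{j-1}}$. Initially $q^{H_j}\ge\one_{j\le0}$, and hence
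\[
\Pr(b_i+G\ge j)=\E q^{(j-b_i)_+}\ge\E q^{H_j}\ge\Pr(\beta\ge j).
\]
This proves \eqref{sandwich}, which implies $|\E b_i-\mu_i|\le\E G$.

\emph{The tail bounds \eqref{tails}.} The count $U_j=\#\{k\le i:b_k\ge j\}$ increases only if $I\le i$ and $b_I=j-1$. This has probability at most $p_i(U_{j-1}-U_j)$, so induction gives $\E U_j\le i\Pr(\beta\ge j)$. The count $U'_j=\#\{k\ge i:b_k\le j\}$ decreases whenever $I\ge i$ and $b_I=j$. This has probability at least $p_i(U'_j-U'_{j-1})$, so $\E U'_j\le(n-i+1)\Pr(\beta\le j)$. Markov's inequality gives \eqref{tails}.

\emph{Sharpness.} Fix $r\ge2$, let $n>r$, and put $\hat q=(1+1/(n-r))^{1-d}$. By \eqref{ratio}, $p_k\ge\hat qp_{k+1}$ for $n-r<k<n$. Redefine $K_j=\sum_{k>n-r}(b_k-j)_+$ and $s=K_{j-1}-K_j$. Now $K_j$ increases whenever $I>n-s$, which has probability at least $p_n(1-\hat q^s)/(1-\hat q)$. Therefore the absolutely convergent sum
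\[
\Psi=\sum_{j\in\mathbb Z}\big(\one_{j\ge0}-\hat q^{K_j}\big)
\]
has expected increment at least $p_n\sum_j(\hat q^{K_j}-\hat q^{K_{j-1}})=p_n$. Its initial value is $-\hat q^r/(1-\hat q^r)$. Since $K_j=(b_n-j)_+$ for $j\ge b_{n-1}$, we also have $\Psi\le b_n-\sum_{k=1}^{b_n-b_{n-1}}\hat q^k$. By \eqref{tails}, $b_n-b_{n-1}\to\infty$ in probability as $m\to\infty$. Thus
\[
\liminf_{m\to\infty}(\E b_n-\mu_n)\ge\frac{\hat q}{1-\hat q}-\frac{\hat q^r}{1-\hat q^r}
=\Big(1-\frac1r+o(1)\Big)\frac n{d-1}.
\]
As $r$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
The first claim follows from \eqref{tails}, Bernstein's inequality and a union bound. The second follows from $|\E b_i-\mu_i|\le n$. Since $\mu_i\le dm/n$, together they give (R1) and (R2) when $m=\Omega(n^{2d+1}\log n)$.

Conversely, suppose (R1) and (R2) hold, and $n\le m\ll n^{2d+1}\log n$ along a subsequence. Then $\Pr(b_n>\mu_n+h)=O(n^{-d})$ for some $0\le h=O(m/n^{d+1})$. Here $\mu_n\ge m/n\ge1$, $h=o(\mu_n)$ and $h^2/\mu_n=o(\log n)$. The load $b_n$ is at least the number $\beta$ of steps with $I=n$, which is binomial with parameters $m,p_n$. Stirling's formula gives
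\[
\Pr(\beta=k)\ge c\mu_n^{-1/2}\exp\big(-C(k-\mu_n)^2/\mu_n\big)\qquad(\mu_n\le k\le3\mu_n).
\]
Summing over $\mu_n+h<k\le\mu_n+h+\sqrt{\mu_n}$ gives $\Pr(b_n>\mu_n+h)\ge n^{-o(1)}$, a contradiction.
\end{proof}

\subsection{Profile and Fluctuation Lemmas}

In this subsection $d$ and $0<\delta<1$ are fixed, and $n$ is sufficiently large. Let balls arrive as a Poisson process of rate $n$, and write $\ell(t)$ for the sorted loads at time $t$. Equivalently, rank $k$ has an independent clock of rate $\lambda_k=np_k\le d$. Put
\[
X_j(t)=\#\{k:\ell_k(t)\le j\},\qquad f(x)=n(x/n)^d,\qquad\gamma=\frac1{2(d-1)}.
\]
Then $X_{-1}=0$, and $X_j$ drops by one at rate $f(X_j)-f(X_{j-1})$. No two of these counts drop at once. On $[0,n]$ we have $0\le f'\le d$ and $0\le f''\le d^2/n$.

The deterministic counterpart of $X_j$ is $x_j=nF_j$, where
\begin{equation}\label{ode}
F_j'=F_{j-1}^d-F_j^d,\qquad F_j(0)=1\quad(j\ge0),\qquad F_{-1}=0.
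\end{equation}
These are the rate equations of \cite{bkk} and \cite{red14}. Write $a_j=dF_j^{d-1}=f'(x_j)$.

We compare $F$ with a separable solution, as \cite{bk} do for $d=2$. Let $c_{-1}=0$, let $c_j$ be the positive root of $c_j^d-c_j/(d-1)=c_{j-1}^d$, and put $\bar F_j(t)=c_jt^{-1/(d-1)}$. Then
\begin{equation}\label{sep}
-\bar F_j'=\bar F_j^d-\bar F_{j-1}^d=\frac{\bar F_j}{(d-1)t}.
\end{equation}
The numbers $\alpha_j=dc_j^{d-1}$ satisfy $\alpha_0=d/(d-1)$ and $\alpha_{j-1}=\alpha_j(1-\alpha_0/\alpha_j)^{1/\alpha_0}$. Bernoulli's inequality gives $\alpha_j-\alpha_{j-1}\ge1$, and Taylor's formula gives $\alpha_j-\alpha_{j-1}=1+\gamma/\alpha_j+O(\alpha_j^{-2})$. Summing yields first $\alpha_j=j+O(\log(j+2))$, and then
\begin{equation}\label{alpha}
d\,t\,\bar F_j(t)^{d-1}=\alpha_j=j+\gamma\log(j+1)+O(1).
\end{equation}

\begin{lemma}\label{profile}
We have $F_j(t)\le\bar F_j(t)$ for all $j$ and $t>0$. For sufficiently large $t$:
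\begin{itemize}
\item[(a)] $0\le F_j-F_{j-1}\le C/t$ for $j\ge\delta t$;
\item[(b)] $\bar F_j-F_j\le C/t$ and $ta_j=j+\gamma\log j+O(1)$ for $\delta t\le j\le(d-\delta)t$.
\end{itemize}
\end{lemma}

\begin{proof}
Inductively $F_j'\ge-F_j^d$, so $F_j>0$. Both $y_j=-F_j'$ and $y_j=F_j+(d-1)tF_j'$ solve $y_j'=a_{j-1}y_{j-1}-a_jy_j$ with nonnegative initial values. So both stay nonnegative, which says that
\begin{equation}\label{onesided}
0\le F_j^d-F_{j-1}^d\le\frac{F_j}{(d-1)t}.
\end{equation}
In particular $F_j\le1$. The function $y^d-y/((d-1)t)$ is strictly increasing for $y\ge\bar F_0$. Hence \eqref{sep}, \eqref{onesided} and induction on $j$ give $F_j\le\bar F_j$.

Put $D_j=\bar F_j-F_j$ and $D_j^*=\bar F_j^d-F_j^d$. Subtracting \eqref{onesided} from \eqref{sep} shows that $D_j^*$ is nondecreasing in $j$. Also $\bar F_j^{d-1}D_j\le D_j^*\le d\bar F_j^{d-1}D_j$. Averaging $D^*_l$ over $j\le l\le j+\delta t/2$ gives
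\begin{equation}\label{avg}
D_j\le\frac Ct\sum_{l\le(d-\delta/2)t}D_l\qquad(\delta t\le j\le(d-\delta)t).
\end{equation}

Let $J=\lfloor dt\rfloor$. Summing \eqref{ode} gives $\sum_{l\le J}F_l\ge J+1-t\ge(d-1)t$. By \eqref{sep} and \eqref{alpha},
\[
\sum_{l\le J}\bar F_l=(d-1)t\bar F_J^d=(d-1)t+O(\log t).
\]
So $\sum_{l\le J}D_l=O(\log t)$. Then \eqref{avg}, applied with $\delta/4$, gives $D_j=O(t^{-1}\log t)$ for $\delta t/4\le j\le(d-\delta/4)t$. In this range, \eqref{alpha} now implies
\[
D_j^*=\big(j/t+O(t^{-1}\log t)\big)D_j.
\]

To remove the logarithm, take a smooth $\varphi\ge0$ that equals $1$ on $[0,d-\delta/2]$ and vanishes on $[d-\delta/4,\infty)$. Since $D_j'=D_{j-1}^*-D_j^*$,
\[
\frac{\mathrm d}{\mathrm dt}\sum_j\varphi\Big(\frac jt\Big)D_j
=\sum_j\Big[\Big(\varphi\Big(\frac{j+1}t\Big)-\varphi\Big(\frac jt\Big)\Big)D_j^*-\frac j{t^2}\varphi'\Big(\frac jt\Big)D_j\Big].
\]
Only indices in the range above contribute, and each term is $O(D_jt^{-2}\log t)$. The derivative is therefore $O(t^{-2}\log^2t)$, which is integrable. So the sum in \eqref{avg} is bounded, and (b) follows using \eqref{alpha}.

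Finally, (b) and monotonicity give $F_j\ge c$ for $j\ge\delta t$. Then \eqref{onesided} gives (a).
\end{proof}

The next lemma is an analogue of \eqref{onesided} for the random process.

\begin{lemma}\label{shift}
For all $j$ and $t$, we have $0\le\E X_j(t)-\E X_j(t/q)\le1$.
\end{lemma}

\begin{proof}
The first inequality holds because $X_j$ is nonincreasing. Let $\ell'$ be the process with rates $\lambda_k/q$, so that $\ell'(t)$ has the law of $\ell(t/q)$. Since $\lambda_k/q\le\lambda_{k+1}$ for $k<n$, we may arrange that clock $k+1$ of $\ell$ rings whenever clock $k$ of $\ell'$ does. Sorting preserves coordinatewise order, so
\[
(-\infty,\ell'_1,\dots,\ell'_n)\le(\ell_1,\dots,\ell_n,+\infty)
\]
at all times. Thus $\ell'$ has at least $X_j-1$ entries that are at most $j$.
\end{proof}

\begin{lemma}\label{variance}
Let $r_j(t)=-\frac{\mathrm d}{\mathrm dt}\E X_j(t)$. Then $\Var X_j(t)\le t\,r_j(t)$ for all $j$ and $t$. If $t\ge1$ and $j\ge\delta t$, then
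\[
\Var X_j(t)\le C\sqrt t\,r_j(t)+C.
\]
\end{lemma}

\begin{proof}
\emph{The effect of one ball.} Consider two configurations that share $n-1$ loads $z_1\le\dots\le z_{n-1}$, and whose remaining loads are $y$ and $y+1$. In both, the remaining load can be given the rank
\[
\kappa=1+\#\{k:z_k\le y\}.
\]
If both configurations use the same clocks, they therefore keep this form. The variable $y$ increases at rate $\lambda_\kappa$. The variable $z_k$ increases at rate $\lambda_k$ if $k<\kappa$ and at rate $\lambda_{k+1}$ otherwise, after which $z$ is sorted. The two values of $X_j$ differ by $\one_{y=j}$.

Start this pair at time $s$, with lower configuration $\ell(s)$ and $y=\ell_k(s)$. Let $\pi_k(s)$ be the conditional probability, given $\ell(s)$, that $y(t)=j$. A ring of clock $k$ at time $s$ lowers the martingale $\E[X_j(t)\mid\ell(s)]$ by $\pi_k(s-)$. Hence
\begin{equation}\label{isometry}
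\Var X_j(t)=\int_0^t\E\sum_k\lambda_k\pi_k(s)^2\,\mathrm ds,
\qquad \E\sum_k\lambda_k\pi_k(s)=r_j(t).
\end{equation}
The second identity holds because the generator commutes with the semigroup. As $\pi_k\le1$, the first claim follows.

\emph{An unlikely event.} Let $k_0=\lfloor\delta n/16\rfloor$, so that $\lambda_{k_0}\ge c$, and let $\mathcal B=\{\ell_{k_0}(t)>\delta t/2\}$. On $\mathcal B$, the $2k_0$ lightest bins hold at least $k_0\delta t/2$ balls. Their total increases only when one of the first $2k_0$ clocks rings. These clocks have total rate $f(2k_0)\le k_0\delta/4$. So $\Pr(\mathcal B)\le e^{-cnt}$.

We claim that
\begin{equation}\label{anti}
\pi_k(s)\le C(t-s)^{-1/2}+\Pr(\mathcal B\mid\ell(s)).
\end{equation}
Given this, \eqref{isometry} yields $\Var X_j(t)\le C\sqrt t\,r_j(t)+nte^{-cnt}$, as required.

\emph{Proof of \eqref{anti}.} Put $s'=\max(s,t-\delta t/(4d))$, so that $t-s'\ge c(t-s)$. Condition on the pair at time $s'$. If $y(s')<\delta t/2$, then $y$ reaches $j$ by time $t$ with probability at most $e^{-ct}$, since its rate is at most $d$.

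Suppose instead that $y(s')\ge\delta t/2$. Outside $\mathcal B$ we have $\kappa\ge k_0$ throughout $[s',t]$. So outside $\mathcal B$ the process agrees with a modified one in which $y$ has rate $\lambda_{k_0}+(\lambda_\kappa-\lambda_{k_0})_+$. It suffices to bound $\Pr(y(t)=j)$ for the modified process.

Construct it as follows. Take independent uniform times $T_1,T_2,\dots$ in $[s',t]$ and an independent Poisson variable $N$ of mean $\lambda_{k_0}(t-s')$. Force $y$ to jump at $T_1,\dots,T_N$. For all other jumps, give each of $y,z_1,\dots,z_{n-1}$ a clock of rate $d$ whose rings carry uniform marks in $[0,d]$. Accept a ring if its mark is below the current rate, which for $y$ means $(\lambda_\kappa-\lambda_{k_0})_+$.

Fix all this randomness except $N$. Compare the run $(y,z)$ having $N$ forced jumps with the run $(y',z')$ having $N+1$. Just after the extra jump,
\[
y'\ge y+1\qquad\text{and}\qquad z'_k\le z_k\ \text{ for all }k.
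\]
These inequalities imply $\kappa'\ge\kappa$. So every ring accepted by $y$ is accepted by $y'$, and every ring accepted by $z'_k$ is accepted by $z_k$. The inequalities therefore persist. Thus $y(t)$ is strictly increasing in $N$, and at most one value of $N$ gives $y(t)=j$. Every value of $N$ has probability at most $C(t-s')^{-1/2}$. This proves \eqref{anti}.
\end{proof}

We now show that the bias of $X_j$ obeys the same bound as its fluctuations.

\begin{lemma}\label{meansquare}
There are constants $t_0,C$ such that, for $t_0\le t\le n^2$ and $j\ge\delta t$,
\[
\E\big(X_j(t)-x_j(t)\big)^2\le Cn/\sqrt t.
\]
\end{lemma}

\begin{proof}
Since $\delta$ is arbitrary, it is enough to prove this for $j\ge4\delta t$.

\emph{Randomizing the time.} Lemma \ref{shift} bounds only time averages of $r_j$. So let $\theta$ be independent of the process and uniform on $[1-h,1+h]$, where $h=(1-q)/(1+q)\asymp1/n$. Put $\tilde X_j(t)=X_j(\theta t)$ and $u_j=\E\tilde X_j$. By Lemma \ref{shift},
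\[
\big|\E[\tilde X_j\mid\theta]-u_j\big|\le1,\qquad \E r_j(\theta t)\le\frac1{2ht}\le\frac{Cn}t.
\]
Lemma \ref{variance}, applied with $\delta/2$, gives $\Var\tilde X_j\le Cn$ for all $j$ and $t$, and
\begin{equation}\label{vartilde}
\Var\tilde X_j\le Cn/\sqrt t\qquad(2\le t\le n^2,\ j\ge\delta t).
\end{equation}

Let $W_j=\sum_{l=0}^j(x_l-u_l)$, with $W_{-1}=0$. Then $W_j(0)=0$ and
\[
W_j'=f(u_j)-f(x_j)+R_j,\qquad R_j=\E[\theta f(\tilde X_j)]-f(u_j).
\]
We have $\E\theta=1$ and $|\E[\theta(\tilde X_j-u_j)]|\le h$. Taylor expansion at $u_j$ gives $|R_j|\le C(1+\Var\tilde X_j)/n$. So $|R_j|\le C_0$ always, for a constant $C_0$. Moreover, with $v_j=(2\delta-j/t)_+$,
\[
|R_j|\le C(t^{-1/2}+v_j^2)\qquad(2\le t\le n^2,\ j\ge0).
\]

\emph{Bounding $W_j$.} First, $|W_j|<1+2C_0t$, by induction on $j$. Indeed, at a first time of equality, $x_j-u_j=W_j-W_{j-1}$ has the sign of $W_j$. Then $|W_j|'\le C_0$, which is impossible.

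Next we show, for suitable constants $t_0$ and $A$, that
\begin{equation}\label{barrier}
|W_j|<B_j:=A\big(\sqrt t+tv_j^2\big)\qquad(t_0\le t\le n^2).
\end{equation}
Put $\zeta_j=t(v_{j-1}^2-v_j^2)$. Then $0\le\zeta_j\le2v_j+1/t$, and $\zeta_j=0$ for $j\ge2\delta t+1$. Since $ta_j\le\alpha_j$, equation \eqref{alpha} gives $a_j\zeta_j\le2v_jj/t+Ct^{-1}\log t$.

Assume \eqref{barrier} for $j-1$, and consider a first time with $|W_j|=B_j$. If $W_j=B_j$, then $u_j\le x_j+A\zeta_j$. If $W_j=-B_j$, then $u_j\ge x_j-A\zeta_j$. In both cases
\begin{align*}
|W_j|'&\le Aa_j\zeta_j+CA^2\zeta_j^2/n+|R_j|\\
&\le A\big(2v_jj/t+C_1t^{-1}\log t\big)+C_1(1+A^2/n)\big(t^{-1/2}+v_j^2\big),
\end{align*}
where $C_1$ does not depend on $A$ or $t_0\ge2$. On the other hand,
\[
B_j'=A\big(2v_jj/t+v_j^2+\tfrac12t^{-1/2}\big).
\]
Choose $t_0\ge2/\delta$ so that Lemma \ref{profile} applies and $C_1t^{-1}\log t\le\frac14t^{-1/2}$ for $t\ge t_0$. Then choose $A>\max(8C_1,1+2C_0t_0)$, so that \eqref{barrier} holds at $t_0$. For $n\ge A^2$ we get $|W_j|'<B_j'$, a contradiction. This proves \eqref{barrier}.

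\emph{Bounding one term.} Let $j\ge4\delta t$ and $\Delta=u_j-x_j$. By Lemma \ref{profile}(a), there is a constant $L\ge1/\delta$ with $0\le x_l-x_{l-1}\le Ln/t$ for $l\ge\delta t$. Put $w=\lfloor|\Delta|t/(2Ln)\rfloor\le\delta t/2$. Recall that $u_l$ is nondecreasing in $l$. If $\Delta\ge0$, then $u_l-x_l\ge\Delta/2$ on $[j,j+w]$. If $\Delta<0$, then $u_l-x_l\le\Delta/2$ on $[j-w,j]$. Sum over that interval and use \eqref{barrier} at its two ends, where $v=0$. This gives
\[
\frac{\Delta^2t}{4Ln}\le\frac{(w+1)|\Delta|}2\le2A\sqrt t.
\]
Together with \eqref{vartilde}, it shows that $\E(\tilde X_j-x_j)^2\le Cn/\sqrt t$.

Finally, $\tilde X_j\ge X_j$ when $\theta\le1$, and $\tilde X_j\le X_j$ when $\theta\ge1$. Each case has probability $1/2$, independently of the process. Hence $\E(X_j-x_j)^2\le2\E(\tilde X_j-x_j)^2$.
\end{proof}

The last lemma uses the martingale central limit theorem in the following form (\cite{ls}, Chapter 5). Consider a sequence of square-integrable martingales that start at $0$. Suppose their jumps are bounded by constants tending to $0$, and their terminal predictable quadratic variations tend to $1$ in probability. Then their terminal values converge in law to $N(0,1)$.

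\begin{lemma}\label{clt}
Let $n^{2/3}\ll t\ll n^2$ and $j/t\to a=d\rho^{d-1}$, where $0<\rho<1$. Put $Z_l=X_l-x_l$, $w=\lceil t/n\rceil$ and
\[
V=\frac{\sqrt\pi}4\cdot\frac{\rho n}{(d-1)\sqrt{at}}.
\]
Then $\frac1{w\sqrt V}\sum_{k=j}^{j+w-1}Z_k(t)$ converges in law to $N(0,1)$.
\end{lemma}

\begin{proof}
Note that $V\to\infty$ and $w=o(\sqrt t)$. For $\sqrt t\le s\le t$, write $\xi=s/t$ and define
\[
g_l(s)=\frac1w\sum_{k=j}^{j+w-1}\binom kl\xi^{l+1}(1-\xi)^{k-l},\qquad
\Gamma(s)=\sqrt{\frac s{t(t-s)}}.
\]
Differentiation gives $g_l'=-\frac{l+1}s(g_{l+1}-g_l)$. As a function of $l$, each summand is $\xi$ times a binomial mass function, so it is unimodal with maximum at most $C\Gamma$. As a function of $k\ge l$, it is a negative binomial mass function. Therefore
\begin{equation}\label{kernel}
\sum_lg_l=\xi,\qquad\sum_l|g_{l+1}-g_l|\le C\Gamma,\qquad\max_lg_l\le C\min(\Gamma,1/w).
\end{equation}

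Fix $\delta<\frac12\min(a,d-a,1)$. By Chernoff's bound, $g_l$ and $g_{l+1}$ are at most $e^{-cs}\le\exp(-cn^{1/3})$ unless $\delta s\le l\le(d-\delta)s$. All other factors below are polynomially bounded in $n$. So indices outside this range contribute $o(1)$ to each estimate, and we omit them. Lemmas \ref{profile}(b) and \ref{meansquare} apply to the remaining indices.

\emph{Linearization.} Let $M_l$ be the martingale part of $X_l$. Summation by parts gives
\begin{align*}
\frac1w\sum_{k=j}^{j+w-1}Z_k(t)={}&\sum_lg_l(\sqrt t)Z_l(\sqrt t)\\
&+\int_{\sqrt t}^t\sum_l(g_{l+1}-g_l)\Big(f(X_l)-f(x_l)-\frac{l+1}sZ_l\Big)\mathrm ds\\
&+\sum_l\int_{\sqrt t}^tg_l\,\mathrm dM_l.
\end{align*}
The first term has expected absolute value $O(\sqrt{n/t})+o(1)=o(\sqrt V)$.

In the second term, the large bracket is $O(Z_l^2/n+|Z_l|s^{-1}\log s)$ by Lemma \ref{profile}(b). By Lemma \ref{meansquare} and \eqref{kernel}, the expected absolute value of this term is at most
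\[
C\int_0^t\Gamma(s)\big(s^{-1/2}+\sqrt n\,s^{-5/4}\log t\big)\mathrm ds
=O\big(1+\sqrt n\,t^{-3/4}\log t\big)=o(\sqrt V).
\]

The third term is the terminal value of a martingale with jumps at most $1$ and predictable quadratic variation
\[
Q=\int_{\sqrt t}^t\sum_lg_l^2\big(f(X_l)-f(X_{l-1})\big)\mathrm ds.
\]
It remains to show that $Q/V\to1$ in probability.

\emph{The quadratic variation.} Let $\bar Q$ be the same integral with $n\bar F$ in place of $X$. Sum by parts, and use \eqref{kernel} with Lemmas \ref{profile}(b) and \ref{meansquare}:
\[
\E|Q-\bar Q|\le C\int_0^t\Gamma\min(\Gamma,1/w)\big(\sqrt n\,s^{-1/4}+n/s\big)\mathrm ds.
\]
For $s\le t/2$ we have $\Gamma^2\le2s/t^2$, so this part is $O(\sqrt V+n/t)$. For the other part, use $\Gamma\le(t-s)^{-1/2}$ and
\[
\int_0^t\tau^{-1/2}\min(\tau^{-1/2},1/w)\,\mathrm d\tau=2+\log(t/w^2)\le2+\log(n^2/t)=O(\log V).
\]
Hence $\E|Q-\bar Q|=O((\sqrt V+n/t)\log V)=o(V)$.

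By \eqref{sep},
\[
\bar Q=\frac n{(d-1)\sqrt t}\int_{t^{-1/2}}^1\frac{\sqrt t}\xi\sum_lg_l(\xi t)^2\,\bar F_l(\xi t)\,\mathrm d\xi.
\]
By \eqref{kernel}, the integrand is at most $C\sqrt{\xi/(1-\xi)}$. Fix $\xi\in(0,1)$. Since $w=o(\sqrt t)$, the local limit theorem for the binomial distribution gives
\[
\sum_lg_l^2\sim\frac{\xi^2}{2\sqrt{\pi at\xi(1-\xi)}}.
\]
The weights concentrate on $l\sim a\xi t$, where $\bar F_l(\xi t)\to\rho$ by \eqref{alpha}. So the integrand tends to $\frac\rho{2\sqrt{\pi a}}\sqrt{\xi/(1-\xi)}$. Since $\int_0^1\sqrt{\xi/(1-\xi)}\,\mathrm d\xi=\pi/2$, dominated convergence gives $\bar Q\sim V$.
\end{proof}

\subsection{Proof of Theorem \ref{bulk}}

\begin{proof}
Put $t=m/n$. Then $\mu_i=\lambda_it\asymp t$ and $\sigma^2\asymp t^{3/2}/n$. Thus $\min(\sigma^2,\mu_i)$ has the order of $\sigma^2$ when $m\le n^3$, and of $\mu_i$ when $m\ge n^3$.

\emph{Part (a) for $m\ge n^3$, and part (c).} Here $n+|\nu-\mu_i|=O(\sqrt{\mu_i})$. With $C$ large, (a) is trivial unless $z\ge6n+3|\nu-\mu_i|$. For such $z$ we have $\Pr(G\le z/3)\ge1/2$. So \eqref{sandwich} gives
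\[
\Pr(|b_i(m)-\nu|>z)\le2\Pr(|\beta-\mu_i|>z/3)\le18\mu_i/z^2.
\]
If $m\gg n^3$, then $\E G$ and $|\nu-\mu_i|$ are both $o(\sqrt{\mu_i})$, and $p_i\to0$. Part (c) follows from \eqref{sandwich} and the central limit theorem for $\beta$.

\emph{Part (a) for $m\le n^3$.} We always have $0\le b_i(m)\le m/(n-i+1)\le t/\varepsilon$, so $|b_i(m)-\nu|\le Ct$. We may therefore assume that $t$ is large. Then $n\ge\sqrt t$ is also large.

Note that $tf'(i)=\mu_i+O(t/n)$. For integers $j$ with $|j-\nu|\le ct$, Lemma \ref{profile}(b) gives $tf'(x_j)=\mu_i+j-\nu+O(1)$. By the mean value theorem,
\begin{equation}\label{invert}
x_j(t)-i=\frac{j-\nu+O(1+t/n)}{tf''(\hat x)}
\end{equation}
for some $\hat x$ between $i$ and $x_j$. Both endpoints have order $n$, so $f''(\hat x)\asymp1/n$.

The number of balls at time $t$ is Poisson with mean and median $m$. Loads only increase, so
\[
\Pr(b_i(m)>j)\le2\Pr(X_j(t)<i),\qquad\Pr(b_i(m)\le j)\le2\Pr(X_j(t)\ge i).
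\]
Let $C_2(1+t/n)\le z\le ct$, where $C_2$ is a large constant, and take $j=\lfloor\nu\pm z\rfloor$. Then \eqref{invert} gives $\pm(x_j-i)\ge cnz/t$. By Lemma \ref{meansquare} and Chebyshev's inequality,
\[
\Pr(|b_i(m)-\nu|>z)\le C\,\frac{n/\sqrt t}{(nz/t)^2}\le\frac{C\sigma^2}{z^2}.
\]
After enlarging $C$, this extends to $z>ct$, because $|b_i(m)-\nu|\le Ct$. It also extends to $2C_2\le z<C_2(1+t/n)$, because then $z=O(t/n)=O(\sigma)$. This proves (a).

\emph{Part (b).} By passing to subsequences, assume $i/n\to\rho$, and put $a=d\rho^{d-1}$. Let $w$ and $V$ be as in Lemma \ref{clt}. In this range, $1+t/n=o(\sigma)$ and $\sigma=o(t)$. Fix $z\in\mathbb R$ and put $j=\lfloor\nu+z\sigma\rfloor$. For $|k-j|\le w$, apply \eqref{invert} at $k$. Since $tf''(\hat x)\sim(d-1)at/(\rho n)\sim\sigma/\sqrt V$, we get
\[
x_k(t)-i=(z+o(1))\sqrt V
\]
uniformly in $k$. The count $X_j$ lies between the averages of $X_k$ over $[j-w+1,j]$ and over $[j,j+w-1]$. Applying Lemma \ref{clt} to both averages gives
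\[
\Pr(\ell_i(t)>\nu+z\sigma)=\Pr(X_j(t)<i)\to\Pr(N(0,1)>z).
\]

This argument does not need $nt$ to be an integer. So it also applies at the times $t_\pm=t\pm t^{5/8}n^{-1/2}$, with $\lambda_it_\pm$ in place of $\mu_i$. That replacement changes $\nu$ and $\sigma$ by $o(\sigma)$. Since $|nt_\pm-m|\gg\sqrt m$, the $m$th ball arrives between $t_-$ and $t_+$ with probability $1-o(1)$. On that event $\ell_i(t_-)\le b_i(m)\le\ell_i(t_+)$, and (b) follows.
\end{proof}

\section{Conclusions and Future Work}

The power law of UNFAIR appears long before the ranking freezes. At every stage, the expected sorted loads are within $n/(d-1)$ of it. For fixed $d$ and ranks away from the ends, the fluctuations change character at $m\asymp n^{5/3}$ and again at $m\asymp n^3$. Neither exponent depends on $d$.

At these two transitions Theorem \ref{bulk} gives tightness but no limit law. Ranks near $1$ or $n$ are covered only by Theorem \ref{all} and Corollary \ref{threshold}, and their finer behavior remains open. It would also be interesting to know whether, for the ranks in Theorem \ref{bulk}, $\E b_i(m)-\mu_i=O(\log n)$ for all $m$.

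\end{document}
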